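# A Rank Test of Conditional Independence under Measurement Error for Generic Linear Models with Non-Gaussian Conditioning Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurement error hides the conditional independence relations on which constraint-based causal discovery relies. Zhang et al. (2025) proposed reading these relations from the rank of a cumulant matrix, in linear acyclic models whose structural noises are all non-Gaussian and whose measurement errors are all Gaussian. We show that their criterion fails on a four-variable graph, and we prove a rank criterion under much weaker assumptions.

Fix an order $k\ge4$. We require a nonzero $k$-th noise cumulant only of the conditioning variables and of unmeasured variables whose parents are all conditioned on. We require a vanishing $k$-th error cumulant only of conditioning variables that are not known to have a measured proper descendant. Otherwise, the independent noises and errors may have any laws with $k$ finite moments and positive structural noise variances. For generic coefficients, d-separation is then equivalent to a rank constraint on a matrix computed from cumulants of orders two and $k$. Under faithfulness, so is conditional independence. None of these requirements can be dropped by a test that must work on every graph.

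## 1 Introduction

Conditional independence (CI) tests are the basic step of constraint-based causal discovery, where they reveal the d-separations of an unknown graph [Spirtes et al., 2000]. In a linear model, d-separation of $X_i$ and $X_j$ by $X_S$ generically amounts to a rank constraint: the covariance matrix between $(X_i,X_S)$ and $(X_j,X_S)$ has rank $|S|$ [Sullivant et al., 2010].

This constraint is lost when each variable is recorded once, with additive error. The unknown error variances enter the entries indexed twice by $S$ and typically raise the rank.

Earlier remedies use non-Gaussianity throughout the model. If all structural noises are non-Gaussian, the graph can be identified up to an ordered grouping of its variables [Zhang et al., 2018; Dai et al., 2022; Yang et al., 2022]. For individual CI queries, Zhang et al. [2025] additionally assume that all measurement errors are Gaussian. Their Theorem 1 states that the rank constraint then carries over to a matrix of higher-order cumulants.

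Both assumptions are restrictive. A rounding error is not Gaussian, so it contaminates higher-order cumulants. A Gaussian structural noise is absent from those cumulants, so any dependence it carries goes undetected.

In this paper, we show that the assumptions are needed in very few places. If every variable is measured, they are needed only on the conditioning set. Even there, the error law is free for each variable known to have a child. We first form a cumulant matrix whose relevant entries contain no measurement error. We then restore the missing Gaussian dependence by adding selected covariance vectors. No error variance is estimated, and no independent component analysis (ICA) is run.

The contributions are the following.

- We give a counterexample to Theorem 1 of [Zhang et al., 2025] and prove a generic rank criterion for d-separation under the weaker Condition 1 below (Theorem 1). A special case repairs their theorem using the same measured variables (Corollary 1).
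- We prove that no clause of Condition 1 can be dropped by a test valid on all graphs, even one that knows the whole observed distribution (Theorem 2).
- For fully measured models, we obtain a generically consistent PC algorithm. It restricts only the variables that have a child and at least two neighbours (Theorem 3).

All proofs are in the appendix.

## 2 Linear Measurement Error Model

Let $G$ be a directed acyclic graph (DAG) on a finite set $V$, and let $Pa(v)$ denote the parents of $v$. Every vertex counts as its own ancestor and descendant, and "proper" excludes this case. We write $\kappa_k(Y)$ for the $k$-th cumulant of $Y$ and $\operatorname{cum}$ for joint cumulants. Unless stated otherwise, $k\ge4$ is fixed.

**Definition 1 (Model).** *The hidden variables and their measurements satisfy*
$$X_v=\sum_{u\in Pa(v)}b_{vu}X_u+n_v\quad(v\in V),\qquad \tilde X_v=\beta_vX_v+e_v\quad(v\in O),$$
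*where $O\subseteq V$ is the measured set and $\beta_v\neq0$. All noises $n_v$ and errors $e_v$ are mutually independent with finite $k$-th moments, and $\operatorname{Var}(n_v)>0$. A vertex $v$ is* active *if $\kappa_k(n_v)\neq0$.*

A statement holds *generically* if, for each fixed graph and each fixed choice of noise and error laws, it holds outside the zero set of a nonzero polynomial in the coefficients $(b,\beta)$.

A query consists of disjoint sets $I,J,S\subseteq O$, with $I$ and $J$ nonempty. The test is also given a subset $S_0\subseteq S$, which may be empty.

**Condition 1.**

- *(a) Every $s\in S$ is active.*
- *(b) Every $s\in S_0$ has $\kappa_k(e_s)=0$, and every $s\in S\setminus S_0$ has a measured proper descendant.*
- *(c) Every unmeasured vertex whose parents all lie in $S$ is active.*

Clause (c) covers unmeasured roots and is vacuous when $O=V$. In the setting of [Zhang et al., 2025], with all vertices active and all errors Gaussian, Condition 1 holds with $S_0=S$ for every $O\supseteq I\cup J\cup S$.

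**Objective.** We want to decide from the law of $\tilde X_O$ whether $S$ d-separates $I$ and $J$. The graph, the number of unmeasured variables and the set of active vertices outside $S$ are unknown. D-separation always implies $X_I\perp\!\!\!\perp X_J\mid X_S$, and the converse is the usual faithfulness assumption.

## 3 Conditional Independence Test Under Measurement Error

We first examine the existing cumulant test (Sec. 3.1). We then construct the new matrix (Sec. 3.2) and show that its assumptions are needed (Sec. 3.3).

### 3.1 The Balanced Cumulant Test

For even $k=2h$, Zhang et al. [2025, Definition 4 and Example 3] use the matrix $\mathcal C^{(k)}$ whose $(x,y)$ entry is the joint cumulant of $h$ copies of $\tilde X_x$ and $h$ copies of $\tilde X_y$. If $X=An$, $\beta=1$ and the errors are Gaussian, then
$$\mathcal C^{(k)}_{xy}=\sum_l\kappa_k(n_l)A_{xl}^hA_{yl}^h .$$
Entrywise powers do not preserve linear relations among the rows of $A$, and this breaks the test.

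**Illustrative Example.** Let all four vertices be active in
$$X_1=n_1,\quad X_2=aX_1+n_2,\quad X_3=bX_1+n_3,\quad X_4=cX_2+dX_3+n_4 .$$
Here $X_1\perp\!\!\!\perp X_4\mid X_2,X_3$. However, the minor of $\mathcal C^{(k)}$ with rows $(4,2,3)$ and columns $(1,2,3)$ equals $\kappa_k(n_1)\kappa_k(n_2)\kappa_k(n_3)$ times
$$\det\begin{pmatrix}(ac+bd)^h&c^h&d^h\\ a^h&1&0\\ b^h&0&1\end{pmatrix}=(ac+bd)^h-(ac)^h-(bd)^h .$$
For every $h\ge2$ this polynomial is nonzero. The generic rank is therefore three, whereas their Theorem 1 predicts two.

### 3.2 Rank Deficiency of the Completed Cumulant Matrix

We begin with a matrix that is linear in its row variable and in its column variable.

**Definition 2 (Contracted cumulant matrix).** *Let $Q=(O\setminus S)\cup S_0$ and $Z=\sum_{q\in Q}\tilde X_q$. For $x,y\in O$, set*
$$M_{xy}=\operatorname{cum}(\tilde X_x,\tilde X_y,\underbrace{Z,\dots,Z}_{k-2}).$$

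Under Condition 1, measurement errors affect only the diagonal entries of $M$ outside $S$. These entries do not occur in the block with rows $I\cup S$ and columns $J\cup S$.

The matrix $M$ still misses every inactive noise. Adding the covariance matrix would bring back the error variances. Adding a covariance vector for every variable would create false dependence through colliders. We therefore make a selection.

**Definition 3 (Completed cumulant matrix).**

1. *Form a matrix $T$ with rows $T_v$ indexed by $v\in O$. Its columns are indexed by the triples $(x,y,w)\in O^3$, omitting $(x,x,x)$ when $x\notin S_0$. Its entries are*
$$T_{v,(x,y,w)}=\operatorname{cum}(\tilde X_v,\tilde X_x,\tilde X_y,\underbrace{\tilde X_w,\dots,\tilde X_w}_{k-3}).$$
2. *Let $F$ be the set of $v\in O\setminus S$ for which $T_v=\sum_{s\in S}\lambda_{vs}T_s$ has a solution. For $v\in F$, put $P(v)=\{s:\lambda_{vs}\ne0\}$.*
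3. *For $v\in F$, define $g_v\in\mathbb R^O$ and $N(v)\subseteq F$ by*
$$g_v(x)=\begin{cases}\operatorname{Cov}\big(\tilde X_x,\ \tilde X_v-\sum_s\lambda_{vs}\tilde X_s\big),&x\notin P(v),\\ 0,&x\in P(v),\end{cases}$$
$$N(v)=\{v\}\cup\Big\{w\in F:\ g_v(w)\neq\sum_s\lambda_{ws}\,g_v(s)\Big\}.$$
4. *Start with $U=F$ and $R=\emptyset$. While $U$ is nonempty, choose $v\in U$ with lexicographically smallest $(|P(v)|,|N(v)|)$, breaking ties by label. Add $v$ to $R$ and remove $N(v)$ from $U$.*
5. *Set $C=M+\sum_{v\in R}g_vg_v^{\top}$.*

Lemma 2 in the appendix shows that the coefficients $\lambda_{vs}$ are generically unique.

**Theorem 1 (Rank constraints of the completed cumulant matrix).** *Consider the model of Definition 1 with $k\ge4$, and assume Condition 1. Generically,*
$$S\text{ d-separates }I\text{ and }J\quad\Longleftrightarrow\quad\operatorname{Rank}\big(C_{I\cup S,\,J\cup S}\big)=|S|,$$
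*and otherwise the rank exceeds $|S|$. If the law of $X$ is also faithful to $G$, the rank constraint is equivalent to $X_I\perp\!\!\!\perp X_J\mid X_S$.*

**Remark 1.** Delete all edges leaving $S$. Two variables that are still dependent must share a root of the remaining graph. Active roots appear in $M$, and step 4 finds a representative of each relevant inactive root. For such a representative, the contaminated covariances that matter are those indexed by $P(v)$. Acyclicity forces their error-free values to be zero, which explains step 3.

**Example 1 (One non-Gaussian noise).** Let all four variables be measured, with $\beta=1$ and arbitrary errors, in
$$X_i=n_i,\quad X_r=n_r,\quad X_s=aX_i+pX_r+n_s,\quad X_j=bX_s+qX_r+n_j .$$
Suppose that $s$ is active, $b\neq0$, and $n_i,n_r,n_j$ are standard Gaussian. Take $S=\{s\}$ and $S_0=\emptyset$. The block $M_{\{i,s\},\{j,s\}}$ has rank one for all $a,p,q$, so $M$ misses the path $i\to s\leftarrow r\to j$.

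Step 2 gives $F=\{i,r,j\}$, $\lambda_{is}=\lambda_{rs}=0$ and $\lambda_{js}=b$. Step 4 selects $i$ and $r$. It selects $j$ only when $q=0$, in which case $g_j$ does not affect the block. With $\omega=\operatorname{Var}(e_i)$ and $d=\kappa_k(n_s)b^{k-2}$,
$$C_{(i,s),(j,s)}=\begin{pmatrix}(1+\omega)ab&(1+\omega)a\\ b(d+a^2+p^2)+pq&d+a^2+p^2\end{pmatrix}.$$
The determinant is $-(1+\omega)apq$. It is nonzero exactly when the connecting path is present.

When every vertex is active, no completion is needed and third-order cumulants also work.

**Corollary 1 (Rank constraints in the non-Gaussian model).** *Let $k\ge3$, let every vertex be active, and take $O=I\cup J\cup S$. Assume one of the following:*

1. *the errors on $S$ are Gaussian, and $S_0=S$;*
2. *every vertex of $S$ is an ancestor of $I\cup J$, and $S_0=\emptyset$.*

*Then, generically, $S$ d-separates $I$ and $J$ if and only if $\operatorname{Rank}(M_{I\cup S,J\cup S})=|S|$.*

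Case 1 is a corrected form of Theorem 1 of [Zhang et al., 2025]. Case 2 makes no Gaussian assumption. Its ancestor requirement holds for every inclusion-minimal separator [Tian et al., 1998].

**Testing the rank from data.** Given $m$ independent observations, replace cumulants by sample cumulants and compute $\lambda_{vs}$ by least squares. Treat a residual norm, coefficient, difference or singular value as zero when its magnitude is below $m^{-1/4}$.

**Proposition 1.** *Assume Condition 1 and finite moments of order $2k$. Generically, this procedure returns the correct d-separation status with probability tending to one.*

### 3.3 Necessity of the Conditions

Fix $O$ and a query. A *generic test* for a class of models is a Borel function of the law of $\tilde X_O$ with the following property. For every graph and every choice of noise and error laws in the class, it returns the d-separation status for almost all $(b,\beta)$.

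**Theorem 2 (No clause can be dropped).** *Fix $s\in S$. Start from the class of models, on all DAGs with vertex set containing $O$, in which every vertex is active and every error is Gaussian. No generic test exists after any one of the following enlargements:*

- *(a) the noise $n_s$ may be Gaussian;*
- *(b) the error $e_s$ may be non-Gaussian, with no restriction on the descendants of $s$;*
- *(c) one unmeasured root may have Gaussian noise.*

The counterexample for (a) has no unmeasured variables. Thus, in fully measured models with Gaussian errors, activity of the conditioning variables suffices, and activity of all the other variables cannot replace it. Theorem 2 is a worst-case statement over graphs. On a particular graph, a query may be decidable under weaker assumptions.

## 4 Application to Causal Structure Learning

Now let $O=V$. The PC algorithm [Spirtes et al., 2000] does not need to condition on every variable, so we impose assumptions only on a designated set.

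**Assumption 1.** *Sets $H_0\subseteq H\subseteq V$ are given. Every vertex of $H$ is active. Every $v\in H_0$ has $\kappa_k(e_v)=0$, and every vertex of $H\setminus H_0$ has a child. The set $H$ contains every vertex that has a child and at least two neighbours.*

Taking $H=H_0=V$ covers the setting of [Zhang et al., 2025] and needs no knowledge of the graph. Taking $H_0=\emptyset$ allows every error to be non-Gaussian, at the price of knowing a suitable set of non-sinks.

**Algorithm 1 (PC with completed cumulant matrices).**

1. Start from the complete undirected graph on $V$.
2. For $\ell=0,1,\dots$, consider each ordered adjacent pair $(i,j)$. Consider each set $S\subseteq H\setminus\{j\}$ of $\ell$ current neighbours of $i$.
3. Compute $C$ with $S_0=S\cap H_0$. If $\operatorname{Rank}(C_{\{i\}\cup S,\{j\}\cup S})=|S|$, remove the edge and store $S$ for this pair.
4. When no sets remain, orient each unshielded triple $i-v-j$ as a collider if $v$ is outside the set stored for $i,j$.
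5. Apply the rules of [Meek, 1995] and return the graph.

**Complexity analysis.** Given the cumulants, one test takes $O(|V|^5)$ arithmetic operations. The dominant cost is row reduction of $T$, which has at most $|V|^3$ columns. The number of tests obeys the usual worst-case bound for PC.

**Theorem 3 (Correctness of the algorithm).** *Consider the model of Definition 1 with $O=V$, $k\ge4$ and finite moments of order $2k$, and suppose Assumption 1 holds. Generically, Algorithm 1 with the test of Proposition 1 returns the Markov equivalence class of $G$ with probability tending to one.*

## 5 Related Works

The closest work is [Zhang et al., 2025], which posed the problem of testing CI under measurement error through cumulant ranks. The structural results of [Zhang et al., 2018; Dai et al., 2022; Yang et al., 2022] allow non-Gaussian errors, but rely on non-Gaussian structural noises or a recoverable mixing matrix. The latent-variable equivalence theory of [Dai et al., 2026] is also non-Gaussian. Second-order methods use restrictions on the graph [Zhang et al., 2017] or an external signal-to-noise bound [Sajadi, 2026]. Models mixing Gaussian and non-Gaussian noises have been treated without measurement error [Hoyer et al., 2008] and with several indicators per hidden variable [Chen et al., 2022].

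Several ingredients of our construction are known:

- Contracting a cumulant tensor to a matrix is standard in ICA [Cardoso and Souloumiac, 1993].
- Error-free cross-cumulants, as in step 2, are used for regression by [Geary, 1942; Erickson et al., 2014] and for noisy ICA by [Bonhomme and Robin, 2009].
- Subtracting identified effects from a variable is the auxiliary-variable idea of [Chen et al., 2016].
- Roots of a DAG correspond to simplicial vertices of its marginal dependence graph [Textor et al., 2015]. This underlies step 4.
- Theorem 2(a) adapts the Gaussian obstruction of [Reiersøl, 1950]. Theorem 2(b) uses the ambiguity between leaf noise and measurement error noted in [Zhang et al., 2018].

The new part is the completion in Definition 3 and the proof that it recovers d-separation under Condition 1.

## 6 Conclusion

For generic linear acyclic models satisfying Condition 1, d-separation among noisily measured variables is a rank constraint built from cumulants of two orders. The condition concerns only the conditioning variables and the unmeasured variables with no parent outside them, and each clause is needed in the worst case. Our statistical guarantees are pointwise and asymptotic, and we report no experiments. Finite-sample calibration and a graph-by-graph treatment of Gaussian conditioning variables are left for future work.

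## Appendix: Proofs

### A.1 Normalization and Notation

Delete every vertex with no measured descendant. This preserves the data, Condition 1 and all d-separations within $O$.

Replace $X_v$ by $t_vX_v$, where $t_v=\beta_v$ on $O$ and $t_v\neq0$ is arbitrary elsewhere. The rescaled model has $\beta=1$, noises $t_vn_v$ and coefficients $B_{vu}=t_vb_{vu}/t_u$. We prove our claims outside the zero set of a nonzero polynomial in $(B,t)$.

This suffices. The change of variables is invertible, so that polynomial becomes a nonzero Laurent polynomial in $(b,t)$. Fix nonzero values of $t_v$, $v\notin O$, at which it remains nonzero, and clear denominators. The result is a nonzero polynomial in $(b,\beta)$.

From now on, $X$ denotes the rescaled vector. Write $\kappa_l=t_l^k\kappa_k(n_l)$ and $\omega_v=\operatorname{Var}(e_v)$, and let $\mathbf 1_v\in\mathbb R^O$ be a unit vector.

Let $G^\circ$ be $G$ with all edges leaving $S$ deleted, and let $B^\circ$ be its coefficient matrix. Let $X^\circ$ solve the structural equations of $G^\circ$ with the same noises. Denote by $\mathbf a_l$ and $\mathbf a_l^\circ$ the $l$-th columns of $(\mathrm{Id}-B)^{-1}$ and $(\mathrm{Id}-B^\circ)^{-1}$, restricted to $O$. Then
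$$X=X^\circ+\Lambda X_S,\qquad \Lambda=(\mathrm{Id}-B^\circ)^{-1}B_{V,S}.$$
Define $L$ on $\mathbb R^O$ by $(Ly)_v=y_v-\sum_{s\in S}\Lambda_{vs}y_s$. We have
$$L\mathbf a_l=\mathbf a_l^\circ,\qquad \mathbf a_s^\circ=\mathbf 1_s\quad(s\in S),\qquad L\mathbf 1_v=\mathbf 1_v\quad(v\notin S).\tag{1}$$
In a causal order, $L$ is triangular with unit diagonal. For $Y\supseteq S$, the rows of $L$ indexed by $Y$ are supported on $Y$. Applying $L$ therefore preserves the rank of any set of rows whose index set contains $S$.

For $x,y\in O$, write $x\sim y$ if they have a common ancestor in $G^\circ$. Put
$$\Gamma_{xy}=\operatorname{Cov}(X_x^\circ,X_y^\circ)=\sum_lt_l^2\operatorname{Var}(n_l)\,\mathbf a^\circ_l(x)\mathbf a^\circ_l(y).$$
The following quantities are sums over paths or pairs of paths, with positive coefficients. Hence, generically:

- $\mathbf a_l(x)\ne0$ exactly when $l$ is an ancestor of $x$ in $G$, and likewise for $\mathbf a^\circ_l(x)$ and $G^\circ$;
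- $\Lambda_{vs}\neq0$ exactly when $s$ is a parent in $G$ of some $G^\circ$-ancestor of $v$;
- $\Gamma_{xy}\ne0$ exactly when $x\sim y$.

Call a vertex *private* if it has exactly one measured descendant in $G$ and that descendant lies outside $S$. Ancestors of non-private vertices are non-private. A *top* is a non-private vertex outside $S$ whose parents all lie in $S$. Let $\operatorname{Top}(v)$ be the set of tops that are $G^\circ$-ancestors of $v$.

Following parents in $G^\circ$ shows that every non-private $l\notin S$ has $\operatorname{Top}(l)\neq\emptyset$. A common $G^\circ$-ancestor of two distinct measured vertices is non-private and lies outside $S$. Thus, for distinct $x,y\in O$,
$$x\sim y\iff\operatorname{Top}(x)\cap\operatorname{Top}(y)\neq\emptyset.\tag{2}$$

### A.2 Three Lemmas

**Lemma 1.** *The sets $I$ and $J$ are d-connected given $S$ if and only if there is a chain $x_0\sim x_1\sim\dots\sim x_{\ell+1}$ with $\ell\ge0$, $x_0\in I$, $x_{\ell+1}\in J$ and $x_1,\dots,x_\ell\in S$.*

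*Proof.* We use the walk form of d-connection [Shachter, 1998; Koster, 2002]. It states that $I$ and $J$ are d-connected given $S$ exactly when some walk between them has every collider occurrence in $S$ and every other occurrence outside $S$.

Cut such a walk at its colliders. Each piece has no collider and no edge leaving $S$, so its endpoints have a common ancestor in $G^\circ$. This gives a chain.

Conversely, take a chain with distinct vertices. Join consecutive vertices by directed paths in $G^\circ$ from a common ancestor. Vertices of $S$ have no outgoing edges in $G^\circ$, so they occur on the resulting walk only at the junctions, as colliders. The walk has no other colliders. ∎

**Lemma 2.** *Under Condition 1, the following hold generically. The rows $T_s$, $s\in S$, are linearly independent. A vertex $v\in O\setminus S$ lies in $F$ exactly when it has no active non-private $G^\circ$-ancestor. In that case $\lambda_{vs}=\Lambda_{vs}$.*

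*Proof.* Index the vector $\bar{\mathbf a}_l$ by the columns of $T$, with
$$\bar{\mathbf a}_l(x,y,w)=\mathbf a_l(x)\,\mathbf a_l(y)\,\mathbf a_l(w)^{k-3}.$$
Cumulants are multilinear and additive over independent summands. An error can contribute to $T$ only when all four indices agree. The common index then lies in $S_0$, so the contribution is zero. Hence
$$T=\sum_l\kappa_l\,\mathbf a_l\bar{\mathbf a}_l^\top,\qquad LT=\sum_l\kappa_l\,\mathbf a^\circ_l\bar{\mathbf a}_l^\top.\tag{3}$$
For private $l$ we have $\bar{\mathbf a}_l=0$. So if $v$ has no active non-private $G^\circ$-ancestor, row $v$ of $LT$ vanishes, and $T_v=\sum_s\Lambda_{vs}T_s$.

Now suppose $v$ has such an ancestor $l$. Then $l\notin S$, $\mathbf a_l^\circ(v)\ne0$, and $\mathbf a_l$ has at least two nonzero entries. We claim that $\bar{\mathbf a}_l$ and the vectors $\bar{\mathbf a}_s$, $s\in S$, are linearly independent. Consider a relation
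$$c\,\bar{\mathbf a}_l=\sum_{s\in S}c_s\bar{\mathbf a}_s.\tag{4}$$

Suppose some $s$ with $c_s\ne0$ has a measured proper descendant $w$. Take the earliest such $s$ in a causal order. Evaluate (4) at $(s,y,w)$ for every $y\in O$; all these triples are nonconstant. A vertex $s'\in S$ without a measured proper descendant contributes nothing, because $\mathbf a_{s'}=\mathbf 1_{s'}$. A later vertex $s'$ contributes nothing, because $\mathbf a_{s'}(s)=0$. Therefore
$$c\,\mathbf a_l(s)\,\mathbf a_l(w)^{k-3}\,\mathbf a_l=c_s\,\mathbf a_s(w)^{k-3}\,\mathbf a_s\neq0 .$$
By (1), $\mathbf a_l^\circ$ is then a multiple of $\mathbf 1_s$. This contradicts $\mathbf a_l^\circ(v)\neq0$.

So $c_s\neq0$ is possible only when $s$ has no measured proper descendant, and then $s\in S_0$ by Condition 1(b). Evaluating (4) at a nonconstant triple in the support of $\mathbf a_l$ gives $c=0$. Evaluating it at $(s,s,s)$ then gives $c_s=0$. This proves the claim. The same argument with zero on the left of (4) shows, independently of $l$, that the $\bar{\mathbf a}_s$ are linearly independent.

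Treat the cumulants of the active vertices as indeterminates. Set them to one on $S\cup\{l\}$, which is allowed by Condition 1(a), and to zero elsewhere. The matrix with columns $\mathbf a^\circ_u$, $u\in S\cup\{l\}$, restricted to rows $S\cup\{v\}$, has determinant $\pm\mathbf a^\circ_l(v)\ne0$. By (3) and the claim, these rows of $LT$ have rank $|S|+1$.

Some minor of that size is therefore a nonzero polynomial in $(B,\kappa)$. It stays nonzero after substituting $\kappa_u=t_u^k\kappa_k(n_u)$. Hence $v\notin F$ generically.

The same specialization on $S$ alone shows that the rows $T_s$ are generically independent, so $\lambda_{vs}$ is unique. ∎

**Lemma 3.** *Under Condition 1, the following hold generically. Every $v\in R$ has $|\operatorname{Top}(v)|\le1$ and*
$$Lg_v=\Gamma\mathbf 1_v+\omega_v\mathbf 1_v.\tag{5}$$
*Every inactive top belongs to $\operatorname{Top}(v)$ for some $v\in R$. The set $R$ is the same for all generic parameters.*

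*Proof.* An inactive top is measured by Condition 1(c). It is its own only $G^\circ$-ancestor, so it lies in $F$ by Lemma 2. For $v\in F$, every member of $\operatorname{Top}(v)$ is inactive and hence lies in $F$.

Whenever (5) holds for $v$, Lemma 2 gives
$$N(v)=\{w\in F:w\sim v\}.\tag{6}$$

We use induction over the selections. Suppose each vertex $u$ selected so far satisfies (5) and has at most one top. By (2) and (6), there are two cases:

- if $\operatorname{Top}(u)=\emptyset$, then $N(u)=\{u\}$;
- if $\operatorname{Top}(u)=\{r\}$, then $N(u)=\{w\in F:r\in\operatorname{Top}(w)\}$.

Thus a top $r$ is removed from $U$ only by selecting some $u$ with $\operatorname{Top}(u)=\{r\}$. All its $G^\circ$-descendants in $F$ are removed with it. Consequently, $\operatorname{Top}(v)\subseteq U$ for every $v\in U$.

Let $v\in U$ minimize $|P(v)|$. For $r\in\operatorname{Top}(v)$ we have $Pa(r)=P(r)\subseteq P(v)$. Since $r\in U$, minimality gives
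$$Pa(r)=P(v)\qquad\text{for all }r\in\operatorname{Top}(v).\tag{7}$$

We claim that $\operatorname{Cov}(X_s,X_v^\circ)=0$ for $s\in P(v)$. Otherwise, some $G^\circ$-ancestor $l$ of $v$ is an ancestor of $s$ in $G$. This $l$ is non-private and outside $S$, so there is a top $r\in\operatorname{Top}(l)\subseteq\operatorname{Top}(v)$. By (7), $G$ contains the closed directed walk $s\to r\to\dots\to l\to\dots\to s$, which is impossible.

Next,
$$\tilde X_v-\sum_s\lambda_{vs}\tilde X_s=X_v^\circ+e_v-\sum_{s\in P(v)}\Lambda_{vs}e_s .$$
It follows that $g_v=\operatorname{Cov}(X_O,X_v^\circ)+\omega_v\mathbf 1_v$. Outside $P(v)$ this is direct, and on $P(v)$ both sides vanish by the claim. Applying $L$ gives (5).

So (5) and (6) hold for every minimizer $v$ of $|P|$ in $U$. By (7), they also hold for the members of $\operatorname{Top}(v)$.

Suppose $v$ has distinct tops $r$ and $r'$. Then $N(r)\subseteq N(v)$, while $r'\in N(v)\setminus N(r)$. Since $|P(r)|=|P(v)|$, step 4 does not select $v$. The next selected vertex therefore has at most one top, which completes the induction.

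Each inactive top is eventually removed, so it is the top of a selected vertex. Finally, every selection depends only on the generic zero patterns and the labels. ∎

### A.3 Proof of Theorem 1

Put $z_l=\sum_{q\in Q}\mathbf a_l(q)$. The last measured descendant of $l$ in a causal order lies in $Q$, by Condition 1(b). Hence $z_l$ is a nonzero polynomial in $B$. By multilinearity and Condition 1(b),
$$M=\sum_l\kappa_lz_l^{k-2}\,\mathbf a_l\mathbf a_l^\top+\Delta,\qquad\Delta=\sum_{q\in O\setminus S}\kappa_k(e_q)\mathbf 1_q\mathbf 1_q^\top .$$
Let $\gamma_v=\Gamma\mathbf 1_v+\omega_v\mathbf 1_v$. By (1) and Lemma 3, $LCL^\top$ generically equals the polynomial matrix
$$K=\sum_lt_l^k\kappa_k(n_l)z_l^{k-2}\,\mathbf a^\circ_l\mathbf a_l^{\circ\top}+\sum_{v\in R}\gamma_v\gamma_v^\top+\Delta.\tag{8}$$
The blocks of $K$ and $C$ with rows $I\cup S$ and columns $J\cup S$ have equal rank. We establish two properties of $K$.

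**(i) For distinct $x,y\in O$, the polynomial $K_{xy}$ is nonzero exactly when $x\sim y$.**

Each $\mathbf a_l^\circ$ is supported on the $G^\circ$-descendants of $l$. By (2) and Lemma 3, each $\gamma_v$ with $v\in R$ is supported on $\{v\}$ or on the $G^\circ$-descendants of a single top. Thus $K_{xy}=0$ when $x\not\sim y$.

If $x\sim y$, take a common top $r$. Suppose first that $r$ is active. By Lemma 2, $t_r$ occurs in no $\gamma_v$ with $v\in R$. The coefficient of $t_r^k$ in $K_{xy}$ is therefore $\kappa_k(n_r)z_r^{k-2}\mathbf a_r^\circ(x)\mathbf a_r^\circ(y)$, which is nonzero.

Suppose instead that $r$ is inactive. Set $t_l=0$ for all active $l$, and give all other parameters positive values. The first sum in (8) vanishes, and every term of the second is entrywise nonnegative. By Lemma 3, some $v\in R$ has top $r$, and for this vertex $\gamma_v(x)\gamma_v(y)>0$. Again $K_{xy}$ is a nonzero polynomial.

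**(ii) For $s\in S$, the parameter $t_s$ occurs only in $K_{ss}$, as a term $c_st_s^k$ with $c_s$ a nonzero polynomial in $B$.**

Indeed, $\mathbf a_s^\circ=\mathbf 1_s$, and $s$ is not a $G^\circ$-ancestor of any $v\in R$. The coefficient $c_s=\kappa_k(n_s)z_s^{k-2}$ is nonzero by Condition 1(a).

By (ii), $\det K_{S,S}$ is a nonzero polynomial. The rank in question is therefore generically at least $|S|$.

*Suppose $S$ d-separates $I$ and $J$.* Let $S_1$ consist of the vertices of $S$ reachable from $I$ by a $\sim$-chain through $S$, and put $S_2=S\setminus S_1$. By Lemma 1 and (i), $K$ vanishes between $I\cup S_1$ and $J\cup S_2$. After reordering, $K_{I\cup S,J\cup S}$ is the direct sum of $K_{I\cup S_1,\,S_1}$ and $K_{S_2,\,J\cup S_2}$. Its rank is at most $|S_1|+|S_2|=|S|$.

*Suppose $I$ and $J$ are d-connected given $S$.* Take a shortest chain $i=x_0\sim\dots\sim x_{\ell+1}=j$ as in Lemma 1, and let $Y=\{x_1,\dots,x_\ell\}$. By (ii), the coefficient of $\prod_{s\in S\setminus Y}t_s^k$ in $\det K_{\{i\}\cup S,\{j\}\cup S}$ is
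$$\pm\Big(\prod_{s\in S\setminus Y}c_s\Big)\det K_{(x_0,\dots,x_\ell),(x_1,\dots,x_{\ell+1})}.$$
Since the chain is shortest, (i) gives $K_{x_ax_b}=0$ for $b>a+1$. The last matrix is thus triangular. Its diagonal entries $K_{x_ax_{a+1}}$ are nonzero polynomials by (i). Hence the rank is generically at least $|S|+1$.

The statement about CI follows from the Markov property and faithfulness. ∎

### A.4 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Condition 1 holds in both cases, and every top is active. Repeat Section A.3 with $M$ in place of $C$, omitting the second sum in (8). Property (i) then needs only the case of an active top. Lemmas 2 and 3 are not needed, so the argument also applies to $k=3$. ∎

*Proposition 1.* Sample cumulants of order at most $k$ have error $O_p(m^{-1/2})$. The rows $T_s$ are independent by Lemma 2, so the least-squares coefficients and residuals are locally Lipschitz functions of the cumulants.

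Given that the earlier decisions are correct, each thresholded quantity is therefore within $O_p(m^{-1/2})$ of its population value. This includes the singular values, which are Lipschitz functions of the matrix. If the population value is zero, the estimate is below $m^{-1/4}$ in magnitude with probability tending to one. Otherwise it is above the threshold with probability tending to one. There are finitely many decisions, and Theorem 1 completes the proof. ∎

### A.5 Proof of Theorem 2

Choose $i\in I$ and $j\in J$. Make all measured vertices other than $i,s,j$ isolated and active, with Gaussian errors. Their scales are extra coordinates common to the two models in each comparison, and we suppress them. The symbols $\zeta,\zeta_i,\zeta_s,\zeta_j$ denote independent copies of a centred variable with nonzero $k$-th cumulant.

In each case we give two graphs with opposite answers to the query. Their observed laws belong to one weakly continuous family $P_\theta$, with $\theta$ finite-dimensional. For each graph, $\theta$ is a smooth function of $(b,\beta)$ and of finitely many parameters indexing admissible noise and error laws. Both maps are submersions at points with the same image $\theta_0$.

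This rules out a generic test. By Fubini's theorem, such a test is correct for almost all parameters of either graph. Near $\theta_0$, sets of positive measure have preimages of positive measure under both maps. The test would thus return both answers for almost every $\theta$ near $\theta_0$.

**(a)** Take Gaussian errors with positive variances, a standard Gaussian $n_s$, and
$$X_i=\zeta_i,\qquad X_s=aX_i+n_s,\qquad X_j=bX_s+cX_i+\zeta_j .$$
Compare the chain, where $c=0$, with the triangle, where $c$ is free. In the order $(i,s,j)$,
$$\tilde X=\big(\beta_i,\ \beta_sa,\ \beta_j(ab+c)\big)\zeta_i+(0,0,\beta_j)\zeta_j+\mathcal N(0,\Psi).$$
The only nonzero off-diagonal entries of $\Psi$ are $\Psi_{sj}=\Psi_{js}=\beta_s\beta_jb$. Let $\theta$ consist of the four displayed loadings, $\Psi_{sj}$ and the diagonal of $\Psi$.

The error variances move the diagonal freely. The map $(\beta_s,a,b)\mapsto(\beta_sa,ab,\beta_sb)$ is a diffeomorphism of the positive orthant. Both parametrizations are therefore submersions at any point with $c=0$ and all other parameters positive.

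**(b)** Consider the laws
$$\tilde X_x=\theta_x\zeta+\theta'_x\zeta_x+\eta_x\qquad(x=i,s,j),$$
where the $\eta_x$ are independent standard Gaussians.

They arise from $i\leftarrow s\to j$ with $n_s=\zeta$, $n_i=\zeta_i$, $n_j=\zeta_j$, and errors $e_i=\eta_i$, $e_j=\eta_j$, $e_s=\theta_s'\zeta_s+\eta_s$. They also arise from an unmeasured root with noise $\zeta$ and children $i,s,j$, where $n_x=\zeta_x$ and $e_x=\eta_x$.

Both parametrizations are diffeomorphisms of the positive orthant. The vertex $s$ separates $i$ from $j$ only in the first graph.

**(c)** Use the equations of Example 1, with general $\beta$ and with the standard Gaussian root $r$ unmeasured. Take $n_i=\zeta_i$, $n_j=\zeta_j$ and $n_s=\zeta_s+\mathcal N(0,\tau)$, together with Gaussian errors of positive variance. Compare this graph with the chain $i\to s\to j$, which corresponds to $p=q=0$.

In both graphs, the non-Gaussian part of $\tilde X$ is the same function of $(\beta,a,b)$. The Gaussian part has a covariance $\Psi$ whose only nonzero off-diagonal entries are
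$$\Psi_{sj}=\Psi_{js}=\beta_s\beta_j\big(b\tau+p(pb+q)\big).$$
Let $\theta$ consist of $(\beta,a,b)$, $\Psi_{sj}$ and the diagonal of $\Psi$. The parameter $\tau$ and the three error variances move the last four coordinates freely. Both parametrizations are therefore submersions at $p=q=0$ with all other parameters positive. The vertex $s$ separates $i$ from $j$ only in the chain. ∎

### A.6 Proof of Theorem 3

Every query with $S\subseteq H$ and $S_0=S\cap H_0$ satisfies Condition 1. There are finitely many such queries. By Proposition 1, they are generically all answered correctly with probability tending to one. We work on this event, so no true edge is removed.

Let $i$ and $j$ be nonadjacent, named so that $j$ is not a descendant of $i$. Then $Pa(i)$ d-separates them. A parent outside $H$ has only one neighbour, so it is interior to no path. Removing it from the conditioning set cannot unblock a path. Hence $Pa(i)\cap H$ also d-separates $i$ and $j$.

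This set always consists of current neighbours of $i$, so the algorithm removes the edge. The skeleton is therefore correct.

For an unshielded triple, every set separating the endpoints contains the middle vertex if it is a non-collider and omits it if it is a collider. Step 4 thus finds exactly the unshielded colliders. The rules of [Meek, 1995] then give the Markov equivalence class. ∎
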